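# When Is Bayesian Differential Privacy Usable? A Spectral Dichotomy for Approximately Known Gibbs Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian differential privacy (BDP) protects a record against adversaries who exploit its correlation with other records. It allows no utility under arbitrary correlation. Its positive results concern particular models or sufficient conditions, and they usually treat the model as exactly known.

We determine when BDP is usable if the model is known only approximately. We consider strictly positive Gibbs priors on a fixed finite record domain, with interactions of bounded order and bounded total strength per record. For a class of such priors that is closed under taking independent copies, the answer depends on the largest eigenvalue of the Pearson correlation matrix, conditioned on what the adversary knows. If this eigenvalue is bounded, heavy-tailed noise answers every sensitivity-one query with pure $\varepsilon$-BDP and error $\mathrm{poly}(1/\varepsilon)$. The error is independent of the number $n$ of records, and the guarantee covers all sufficiently weak perturbations of the model at once. If the eigenvalue is unbounded, arbitrarily weak perturbations force error $\Omega(n)$ on a counting query for every mechanism, once $\varepsilon$ and the failure probability are small enough constants. The positive case includes priors on which the Laplace mechanism needs noise polynomial in $n$.

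## 1. Introduction

*Differential privacy* (DP) [9] limits the effect of one record on a published statistic. When records are dependent, this does not limit what the statistic reveals about that record, because the other records also carry information about it [15]. *Bayesian differential privacy* (BDP) [21], an instance of Pufferfish privacy [16], controls this inference directly. It fixes a prior on databases and protects every record against an adversary who knows any subset of the others.

Lange, Guerra-Balboa, Parra-Arnau and Strufe [17] ask whether BDP can be achieved with acceptable utility. They show that accuracy is impossible under arbitrary correlation. They then recalibrate DP mechanisms for three models: small independent groups, weakly correlated Gaussians and Markov chains.

Two questions remain. The first is which property of a prior separates the usable cases from the impossible ones. The second concerns the prior itself. Correlation models are estimated, and groups that are modeled as independent are rarely exactly so. A guarantee should therefore survive a small amount of unmodeled interaction at every record.

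We answer these questions together for strictly positive Gibbs priors on a finite record domain. Each interaction involves a bounded number of records, and the total interaction strength at each record is bounded. No sparsity is required, so a record may interact with all the others. This setting includes the Markov chains of [17], Markov random fields of bounded degree with bounded potentials, and mean-field models.

Let $\lambda(\pi)$ be the largest eigenvalue that the Pearson correlation matrix of the records can have under the prior $\pi$. The maximum is over all numerical codings of the records and all background knowledge. Our contributions, for the priors just described, are the following.

- **A bounded eigenvalue suffices.** If $\lambda(\pi)$ is bounded, there is an exponent $s>0$ with the following property. Every mechanism whose privacy loss for groups of size $k$ is at most $\varepsilon k^s$ is $O(\varepsilon)$-BDP, for $\pi$ and for all its sufficiently weak perturbations (Proposition 4.2 and Corollary 5.4). We call the underlying inequality the *spectral bound*.

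- **Such mechanisms are accurate.** They compose, and they answer every sensitivity-one query with error independent of $n$. They can also be built from any DP algorithm with finite range (Corollaries 5.5 and 5.6). Recalibrating the Laplace mechanism cannot match this accuracy (Proposition 5.7).

- **A bounded eigenvalue is necessary.** Take many independent communities, each distributed as $\pi$. Pairwise interactions of total strength $O(1/\lambda(\pi))$ per record can force linear error on a counting query, for every mechanism with small enough leakage and failure probability (Theorem 6.1).

For classes closed under independent copies, these results give a dichotomy (Theorem 6.2). If BDP with error $o(n)$ is possible at every privacy and confidence level throughout a neighborhood of the model, then error $O(1)$ is possible in a neighborhood. This happens exactly when the Gibbs sampler has a uniform spectral gap under all conditionings.

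Sections 2 and 3 cover related work and definitions. Section 4 relates the eigenvalue to the spectral gap. Section 5 proves the privacy and accuracy guarantees, Section 6 proves the lower bound and the dichotomy, and Section 7 concludes.

## 2. Related Work

The no-free-lunch theorem of Kifer and Machanavajjhala [15, 16], restated for $(\alpha,\beta)$-accuracy in [17], uses the freedom to choose an arbitrary prior. Our lower bound only uses priors close to a given model.

Song, Wang and Chaudhuri [20] calibrate Laplace noise to an $\infty$-Wasserstein distance, or to the worst-case influence of a record on a Markov quilt. Bai et al. [3] extend the latter approach to arbitrary DP mechanisms through influence curves, and obtain composable guarantees. Both works also consider misspecification. The bound in [20] uses a max-divergence between laws of the whole database, which can be of order $n$ for the perturbations studied here.

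The closest work is that of Ghosh and Kleinberg [12]. They prove that DP implies inferential privacy up to a constant factor under a Dobrushin-type condition. They also show that the leakage of the Laplace mechanism undergoes a phase transition for Ising priors. Where their condition holds, their dependence on $\varepsilon$ is better than ours. Our guarantee extends past the transition at which Laplace noise fails, and it has a converse against all mechanisms.

Our mechanisms satisfy metric privacy [5] for a concave power of the Hamming distance. Finley et al. [11] use heavy-tailed noise to make the privacy loss grow slowly with the magnitude of a record. We use the same kind of noise to control leakage through correlation.

Several tools come from the study of Gibbs samplers. A bound on $\lambda$ is known there as *spectral independence* [1], and its relation to the spectral gap is established in [2, 8, 13]. Lemma 4.1 combines the localization method [7] with the two-observation argument of Guo and Pan [13]; see also [6]. Proposition 4.2 adapts their pairwise argument to interactions of higher order. Berger et al. [4] show that a spectral gap implies decay of point-to-set correlations on graphs of bounded degree; see also [19]. Lemma 5.1 is a version without a degree bound, and Lemma 5.2 uses the John–Nirenberg stopping argument [14].

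To our knowledge, the spectral bound, the lower bound and the resulting characterization of BDP are new.

## 3. Background

Records lie in a finite set $\mathcal X$ of size $q\ge2$. The database is a random vector $X=(X_1,\dots,X_n)$ with law $\pi$. Table 1 collects the notation.

| Notation | Description |
|---|---|
| $X_K$, $X_{-j}$ | Records indexed by $K\subseteq[n]$; all records except $j$ |
| $d_H$ | Hamming distance |
| $\operatorname{osc} f$ | $\max f-\min f$ |
| $\operatorname{osc}_j f$ | Largest change of $f$ when only record $j$ changes |
| $\tau=(K,x_K)$ | A *pinning*, that is, known values on a set $K$ |
| $\pi^\tau$ | Law of $X$ given $X_K=x_K$, also called a pinning of $\pi$ |

*Table 1. Notation.*

### 3.1. Differential Privacy and Metric Privacy

**Definition 3.1.** Let $g$ be a nonnegative, nondecreasing function. A mechanism $\mathcal M$ has *group profile* $g$ if, for all databases $x\ne x'$ and all measurable $S$,
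$$\Pr[\mathcal M(x)\in S]\le e^{g(d_H(x,x'))}\Pr[\mathcal M(x')\in S].$$
For $0<s\le1$, we call it *$\varepsilon d_H^s$-private* if it has profile $g(k)=\varepsilon k^s$.

This is metric privacy [5] for the metric $\varepsilon d_H^s$. The case $s=1$ is $\varepsilon$-DP, and the limit $s\to0$ is free-lunch privacy. For fixed $s$, the notion is preserved by post-processing, and the parameters $\varepsilon$ add under composition.

A query $f$ has *sensitivity one* if $\operatorname{osc}_j f\le1$ for all $j$. A *counting query* has the form $|\{j\in T:x_j=a\}|$, with $T\subseteq[n]$ and $a\in\mathcal X$. A mechanism is *$(\alpha,\beta)$-accurate* for $f$ if $\Pr[|\mathcal M(x)-f(x)|\ge\alpha]\le\beta$ for every $x$.

### 3.2. Bayesian Differential Privacy

**Definition 3.2** ([21]). The leakage of $\mathcal M$ under $\pi$ is
$$\mathrm{BDPL}_\pi(\mathcal M)=\sup\ \ln\frac{\Pr[\mathcal M(X)\in S\mid X_K=x_K,\ X_i=a]}{\Pr[\mathcal M(X)\in S\mid X_K=x_K,\ X_i=a']}.$$
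The supremum is over $i$, $K\subseteq[n]\setminus\{i\}$, $x_K$, $a$, $a'$ and all $S$ of positive probability. The mechanism is *$\varepsilon$-BDP* for $\pi$ if its leakage is at most $\varepsilon$.

### 3.3. Gibbs Priors

An *interaction* $\Phi$ is a family of functions $\Phi_I:\mathcal X^I\to\mathbb R$, indexed by the nonempty sets $I\subseteq[n]$. We write $\Phi(x)=\sum_I\Phi_I(x_I)$. Its *strength* is
$$\|\Phi\|=\max_j\sum_{I\ni j}|I|\operatorname{osc}\Phi_I .$$
It has *order* at most $r$ if $\Phi_I=0$ whenever $|I|>r$.

**Definition 3.3.** For $A\ge1$, let $\mathcal G(A)$ be the set of priors $\pi\propto e^\Phi$ with $\|\Phi\|\le A$, on any number of records. Let $\mathcal G_r(A)$ be the subset for which $\Phi$ also has order at most $r$. The *$\eta$-neighborhood* of $\pi$ is
$$\mathcal N_\eta(\pi)=\{\pi'\propto\pi e^H:\ \|H\|\le\eta\}.$$

A perturbation $H$ may change every parameter of the model and add new interactions of any order. As an example of the definition, take a stationary Markov chain whose largest and smallest transition probabilities have ratio $\gamma$, as in [17]. It has order two and strength at most $4\ln\gamma$.

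Let $\pi\in\mathcal G(A)$. The conditional probabilities of two values of $X_j$ given $X_{-j}$ have ratio at most $e^A$. By averaging, the same holds under every pinning that leaves $j$ free. Hence
$$\pi^\tau(X_j=a)\ge b:=e^{-A}/q. \tag{1}$$

We also use the following elementary bound:
$$\nu\propto\mu e^\psi\quad\Longrightarrow\quad d_{TV}(\mu,\nu)\le\tfrac14\operatorname{osc}\psi. \tag{2}$$
Indeed, along $\mu_t\propto\mu e^{t\psi}$, the derivative of $\mu_t(S)$ is $\operatorname{Cov}_{\mu_t}(1_S,\psi)$. Its absolute value is at most $\frac12\cdot\frac12\operatorname{osc}\psi$.

**Definition 3.4.** Put $\mathcal E_\mu(f)=\sum_j\mathbb E_\mu\operatorname{Var}_\mu(f\mid X_{-j})$. The *correlation eigenvalue* $\lambda(\pi)$ and the *spectral gap* $\kappa(\pi)$ are the best constants such that
$$\operatorname{Var}_\mu\Big(\sum_jf_j(X_j)\Big)\le\lambda(\pi)\sum_j\operatorname{Var}_\mu f_j(X_j),\qquad \kappa(\pi)\operatorname{Var}_\mu f\le\mathcal E_\mu(f)$$
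for all pinnings $\mu$ of $\pi$ and all real functions $f_j$ and $f$.

Thus $\lambda(\pi)$ is the largest eigenvalue of the Pearson correlation matrix of the nonconstant variables $f_j(X_j)$, maximized over codings and pinnings. The number $\kappa(\pi)$ is the smallest gap, over pinnings, of the Gibbs sampler that updates each free record at rate one.

Taking $f=\sum_jf_j$ gives $\mathcal E_\mu(f)\le\sum_j\operatorname{Var}_\mu f_j$. Therefore
$$1\le\lambda(\pi)\le1/\kappa(\pi). \tag{3}$$

## 4. Bounded Correlation Eigenvalue

We first show that a bounded eigenvalue gives a spectral gap, and that the gap survives weak perturbations. Both proofs reveal a random set of records.

Let $w=(w_I)$ be nonnegative weights. Select each set $I$ with probability $1-e^{-w_I}$, independently of the other sets and of $X$. Let $U_w$ be the union of the selected sets. For a fixed set $U$, put
$$V_\mu(f,U)=\mathbb E_\mu\operatorname{Var}_\mu(f\mid X_U).$$
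This quantity is nonincreasing in $U$.

**Lemma 4.1.** *Let $\pi$ be strictly positive.*

*(a) Suppose that $\sum_Iw_I\operatorname{Var}_\mu(\mathbb E_\mu[f\mid X_I])\le R\operatorname{Var}_\mu f$ for all pinnings $\mu$ of $\pi$ and all $f$. Then $\mathbb E\,V_\mu(f,U_w)\ge e^{-R}\operatorname{Var}_\mu f$ for all such $\mu$ and $f$.*

*(b) Let $\pi'\propto\pi e^H$ and $w_I=\operatorname{osc}H_I$. Then $\mathcal E_{\mu'}(f)\ge\kappa(\pi)\,\mathbb E\,V_{\mu'}(f,U_w)$ for all pinnings $\mu'$ of $\pi'$ and all $f$.*

*Proof.* (a) Give each set $I$ an independent exponential clock of rate $w_I$. Let $U(t)$ be the union of the sets whose clocks have rung by time $t$, and put $v(t)=\mathbb E\,V_\mu(f,U(t))$. By the law of total variance,
$$V_\mu(f,U)-V_\mu(f,U\cup I)=\mathbb E_\mu\operatorname{Var}_\mu\big(\mathbb E_\mu[f\mid X_{U\cup I}]\mid X_U\big).$$
Multiply by $w_I$, sum over $I$, and apply the hypothesis conditionally on $X_{U(t)}$. This gives $v'(t)\ge-Rv(t)$. The claim follows because $U(1)$ has the law of $U_w$.

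(b) Subtract constants so that $0\le H_I\le w_I$. Draw $X\sim\mu'$, and independently mark each selected set $I$ with probability $(1-e^{-H_I(X)})/(1-e^{-w_I})$. Given $X$ alone, the sets are then marked independently with probabilities $1-e^{-H_I(X)}$.

Let $O$ consist of the marked sets and the values of $X$ on them. Then
$$\Pr[O=o\mid X=x]=1\{x\text{ agrees with }o\}\;e^{-H(x)}\prod_{I\text{ marked}}\big(e^{H_I(x)}-1\big).$$
The last product is determined by $o$. So the law of $X$ given $O$ is a pinning of $\pi$, and
$$\kappa(\pi)\,\mathbb E\operatorname{Var}(f\mid O)\le\sum_j\mathbb E\operatorname{Var}(f\mid X_{-j},O)\le\mathcal E_{\mu'}(f).$$
Given the selected sets and $X_{U_w}$, the observation $O$ is independent of $X$. Hence $\mathbb E\operatorname{Var}(f\mid O)\ge\mathbb E\,V_{\mu'}(f,U_w)$. ∎

### 4.1. Relationship between the Eigenvalue and the Gap

**Proposition 4.2.** *If $\pi\in\mathcal G_r(A)$, then $\kappa(\pi)\ge\theta^{\lambda(\pi)}$, where $\theta=\frac12\exp(-2^{r-1}A)$.*

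*Proof.* Let $\mu$ be a pinning of $\pi\propto e^\Phi$, and put $w_I=\operatorname{osc}\Phi_I$. The uniform distribution has gap one by the Efron–Stein inequality. Lemma 4.1(b) therefore gives $\mathcal E_\mu(f)\ge\mathbb E\,V_\mu(f,U_w)$.

We compare $U_w$ with a set of independently chosen indices, by adding noise as in [18]. Let $W$ be the union of $U_w$ and an independent, uniformly random subset of $[n]$.

Fix $j$, and condition on the selection of all sets that do not contain $j$. Let $\mathcal Q$ be the family of selected sets that contain $j$. These sets cover at most $(r-1)|\mathcal Q|$ other indices. For every possible value $T$ of $W\setminus\{j\}$, it follows that
$$\Pr[W\setminus\{j\}=T\mid\mathcal Q]\le2^{(r-1)|\mathcal Q|}\Pr[W\setminus\{j\}=T\mid\mathcal Q=\varnothing].$$
By Bayes' rule,
$$\Pr[\mathcal Q=\varnothing\mid W\setminus\{j\}=T]\ge\frac{\Pr[\mathcal Q=\varnothing]}{\mathbb E\,2^{(r-1)|\mathcal Q|}}\ge\exp\Big(-2^{r-1}\sum_{I\ni j}w_I\Big)\ge2\theta.$$
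The uniform subset misses $j$ with probability $1/2$, independently of these events. Averaging gives $\Pr[j\notin W\mid W\setminus\{j\}]\ge\theta$.

Exposing the indices one at a time now couples $W$ inside a set $W'$ that contains each index independently with probability $1-\theta$. By monotonicity, $\mathcal E_\mu(f)\ge\mathbb E\,V_\mu(f,W')$.

The set $W'$ corresponds to the weights $\ln(1/\theta)$ on singletons. Under any pinning, put $f_j=\mathbb E[f\mid X_j]$ and $\Sigma=\sum_j\operatorname{Var}f_j$. Then
$$\Sigma=\operatorname{Cov}\Big(f,\sum_jf_j\Big)\le\sqrt{\lambda(\pi)\,\Sigma\,\operatorname{Var}f},$$
so $\Sigma\le\lambda(\pi)\operatorname{Var}f$. Lemma 4.1(a), with $R=\lambda(\pi)\ln(1/\theta)$, completes the proof. ∎

### 4.2. Stability under Misspecification

**Proposition 4.3.** *If $\pi$ is strictly positive and $\pi'\propto\pi e^H$, then $\kappa(\pi')\ge\kappa(\pi)-\|H\|$.*

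*Proof.* Let $w_I=\operatorname{osc}H_I$, and work under any pinning of $\pi'$. Put
$$f_I=\mathbb E[f\mid X_I]-\mathbb Ef,\qquad F=\sum_Iw_If_I,\qquad \Sigma=\sum_Iw_I\mathbb Ef_I^2=\operatorname{Cov}(f,F).$$
Only the terms of $F$ with $I\ni j$ depend on $X_j$. By the Cauchy–Schwarz inequality,
$$\mathcal E(F)\le\sum_j\mathbb E\Big(\sum_{I\ni j}w_If_I\Big)^2\le\sum_j\Big(\sum_{I\ni j}|I|w_I\Big)\Big(\sum_{I\ni j}\frac{w_I}{|I|}\mathbb Ef_I^2\Big)\le\|H\|\,\Sigma.$$
Since $\Sigma^2\le\operatorname{Var}f\cdot\mathcal E(F)/\kappa(\pi')$, we get $\Sigma\le\|H\|\operatorname{Var}f/\kappa(\pi')$. The two parts of Lemma 4.1 now give
$$\kappa(\pi')\ge\kappa(\pi)\,e^{-\|H\|/\kappa(\pi')}\ge\kappa(\pi)-\|H\|\frac{\kappa(\pi)}{\kappa(\pi')}. \tag{4}$$

Let $\kappa_t$ be the gap of the prior proportional to $\pi e^{tH}$. It is positive and continuous on $[0,1]$, being the minimum of finitely many gaps of irreducible finite chains. Applying (4) to the perturbation $H/m$ gives
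$$\kappa_{t+1/m}-\kappa_t\ge-\frac{\|H\|}{m}\,\frac{\kappa_t}{\kappa_{t+1/m}}.$$
Sum over $t=0,1/m,\dots,(m-1)/m$ and let $m\to\infty$. The ratios tend uniformly to one, which proves the claim. ∎

## 5. Privacy under a Spectral Gap

A spectral gap is a statement about variances, whereas BDP must hold for every output, however unlikely. We pass from one to the other in three steps. Distant records say little about the target on average. Because this holds for all background knowledge, what they say has exponential tails. Finally, a mechanism with a slowly growing profile cannot move much posterior mass into those tails.

### 5.1. Relationship between Metric Privacy and BDP

Until the end of Theorem 5.3, let $\pi\in\mathcal G(A)$ satisfy $\kappa(\pi)\ge\kappa>0$, and put
$$c=\frac{\kappa}{4A+2\kappa}.$$

**Lemma 5.1.** *For every target $i$ there is an ordering of $[n]$, starting with $i$, with the following property. Let $B_N$ consist of the first $\min(N,n)$ indices. For every $N\ge1$, every $a\in\mathcal X$ and every pinning $\mu$ of $\pi$ that leaves $i$ free,*
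$$\mathbb E_\mu\big|\mu(X_i=a\mid X_{[n]\setminus B_N})-\mu(X_i=a)\big|\le2N^{-c}.$$

*Proof.* For $l\ne j$, let $\Gamma_{lj}=\sum_{I\ni l,j}\operatorname{osc}\Phi_I$, and let $\Gamma_{ll}=0$. The row sums of $\Gamma$ are at most $A$. Define
$$\omega_j=\sum_{m\ge0}(2A)^{-m}(\Gamma^m)_{ij}.$$
Then $\omega_i\ge1$ and $\sum_{j\ne i}\omega_j\le1$. Order the indices by decreasing $\omega_j$, starting with $i$, and write $B=B_N$. Every $j\notin B$ has $\omega_j\le1/N$. Using also $(2At)^m/m!\le e^{2At}$, we obtain
$$\sum_{j\notin B}\omega_j^2\le\frac1N,\qquad (e^{t\Gamma})_{ij}\le e^{2At}\omega_j. \tag{5}$$

We work with functions of the free records, in $L^2(\mu)$. Let $E_l$ be conditional expectation given $X_{-l}$. Let $P_t$ be the semigroup generated by $L=\sum_l(E_l-\mathrm{Id})$, where the sum is over the free indices. Define $P^B_t$ and $L_B$ in the same way, using only the free indices in $B$. Put $f=1\{X_i=a\}$.

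Changing $x_j$ changes the conditional log-weights of $X_l$ by a function of oscillation at most $2\Gamma_{lj}$. By (2), every function $F$ therefore satisfies
$$\operatorname{osc}_j(E_lF)\le\operatorname{osc}_jF+\Gamma_{lj}\operatorname{osc}_lF.$$
For small $u>0$, the operator $\mathrm{Id}+uL_B$ is a convex combination of $\mathrm{Id}$ and the $E_l$. Hence
$$\operatorname{osc}_j(F+uL_BF)\le\operatorname{osc}_jF+u\sum_l\Gamma_{lj}\operatorname{osc}_lF.$$
Iterating this inequality and letting $u\to0$ gives
$$\operatorname{osc}_j(P^B_tf)\le(e^{t\Gamma})_{ij}. \tag{6}$$

Let $Z=\mathbb E[f\mid X_{[n]\setminus B}]-\mathbb Ef$, and put $\psi(u)=\langle P_{t-u}Z,P^B_uf\rangle$. The operator $P^B_t$ is self-adjoint and fixes $Z$, so $\psi(t)=\langle Z,f\rangle=\|Z\|^2$. The spectral gap gives $\psi(0)\le e^{-\kappa t}\|Z\|$. Moreover,
$$\psi'(u)=\sum_{j\notin B,\ j\text{ free}}\big\langle(\mathrm{Id}-E_j)P_{t-u}Z,\ (\mathrm{Id}-E_j)P^B_uf\big\rangle.$$

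We have $\|(\mathrm{Id}-E_j)F\|\le\operatorname{osc}_jF$. We also have $\int_0^t\mathcal E_\mu(P_uZ)\,du\le\|Z\|^2/2$, because the derivative of $\|P_uZ\|^2$ is $-2\mathcal E_\mu(P_uZ)$. The Cauchy–Schwarz inequality in $j$ and $u$, together with (5) and (6), gives
$$\int_0^t\psi'(u)\,du\le\frac{\|Z\|}{\sqrt2}\Big(\int_0^t\frac{e^{4Au}}N\,du\Big)^{1/2}\le\|Z\|\frac{e^{2At}}{\sqrt N}.$$
Thus $\mathbb E|Z|\le\|Z\|\le e^{-\kappa t}+e^{2At}N^{-1/2}$. For $t=\ln N/(4A+2\kappa)$, both terms equal $N^{-c}$. ∎

The next lemma turns this average bound into one that survives a change of measure.

**Lemma 5.2.** *Fix $i$, $a$, $F\subseteq[n]\setminus\{i\}$ and $\delta>0$. For a pinning $\mu$ of $\pi$ that leaves $i$ free, put*
$$Z_\mu=\mu(X_i=a\mid X_F)-\mu(X_i=a).$$
*Suppose that $\mathbb E_\mu|Z_\mu|\le\delta$ for all such $\mu$. If $\nu\propto\mu e^\psi$ with $\operatorname{osc}\psi\le G$, then*
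$$|\mathbb E_\nu Z_\mu|\le12\,\delta G/b.$$

*Proof.* Reveal the free records of $F$ one at a time. Let $M_t$ be the conditional probability of $X_i=a$ under $\mu$ after $t$ steps. This is a martingale. Write $M_\infty$ for its final value, so that $Z_\mu=M_\infty-M_0$.

Every history is a pinning, so $\mathbb E[\,|M_\infty-M_t|\mid\text{history up to }t\,]\le\delta$. This has two consequences. First, each value of the next record has conditional probability at least $b$ by (1), so $|M_{t+1}-M_t|\le\delta/b$. Second, by Doob's inequality, the conditional probability of ever moving more than $4\delta$ away from $M_t$ is at most $1/4$.

Let $T_0=0$, and let $T_{m+1}$ be the first time after $T_m$ at which $|M_t-M_{T_m}|>4\delta$. Then $\mu(T_m<\infty)\le4^{-m}$. Between consecutive stopping times, the martingale moves by at most
$$4\delta+\delta/b\le\sigma:=3\delta/b,$$
where we used $b\le1/2$. Hence $\mu(|Z_\mu|>m\sigma)\le4^{-m}$, and so $\mathbb E_\mu2^{|Z_\mu|/\sigma}\le4$.

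The density of $\nu$ with respect to $\mu$ lies in $[e^{-G},e^G]$. If $G\ge1$, Jensen's inequality gives
$$\mathbb E_\nu|Z_\mu|\le\sigma\log_2(4e^G)\le4\sigma G.$$
If $G\le1$, we use $\mathbb E_\mu Z_\mu=0$ to get $|\mathbb E_\nu Z_\mu|\le(e^G-1)\delta\le2G\delta$. ∎

**Theorem 5.3 (The Spectral Bound).** *Let $\pi\in\mathcal G(A)$ satisfy $\kappa(\pi)\ge\kappa>0$, and let $c=\kappa/(4A+2\kappa)$. Every mechanism with group profile $g$ satisfies*
$$\mathrm{BDPL}_\pi(\mathcal M)\le240\,Aq^2e^{2A}\sum_{k\ge0}2^{-ck}g(2^k).$$

*Proof.* Fix a target $i$, a pinning $\mu$ that leaves $i$ free, and an event $S$ of positive probability. By the profile condition, $h(x)=\Pr[\mathcal M(x)\in S]$ is positive everywhere. Let $\nu\propto h\mu$ be the posterior. Write $\mu(a)$ and $\nu(a)$ for the marginals of $X_i$. By Bayes' rule, the log-ratio in Definition 3.2 equals
$$\ln\frac{\nu(a)}{\mu(a)}+\ln\frac{\mu(a')}{\nu(a')}. \tag{7}$$

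Use the ordering of Lemma 5.1, and put
$$F_k=[n]\setminus B_{2^k},\qquad m_k=\mu(X_i=a\mid X_{F_k}).$$
Then $F_0=[n]\setminus\{i\}$, and $m_k=\mu(a)$ once $2^k\ge n$. Therefore
$$\nu(a)-\mu(a)=\mathbb E_\nu[1\{X_i=a\}-m_0]+\sum_{k\ge1}\mathbb E_\nu[m_{k-1}-m_k].$$
By (2), applied conditionally on $X_{-i}$, the first term has absolute value at most $g(1)/4$.

For the $k$-th term, condition on $X_{F_k}$. This turns $\mu$ into another pinning $\mu'$, under which $m_{k-1}-m_k$ is the variable $Z_{\mu'}$ of Lemma 5.2 for $F=F_{k-1}$. By Lemma 5.1, the hypothesis of that lemma holds with $\delta=4\cdot2^{-ck}$. At most $2^k$ records are still free, so $\ln h$ has oscillation at most $g(2^k)$ on the support of $\mu'$. Apply Lemma 5.2, average over $X_{F_k}$ under $\nu$, and sum over $k$. For every $a$, this gives
$$|\nu(a)-\mu(a)|\le D:=\frac{48}{b}\sum_{k\ge0}2^{-ck}g(2^k).$$

If $D\le b/2$, then $\nu(a')\ge b/2$, and (7) is at most $D/b+2D/b$.

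Suppose instead that $D>b/2$. As in the derivation of (1), we have $\mu(a')/\mu(a)\le e^A$ and $\nu(a)/\nu(a')\le e^{A+g(1)}$. So (7) is at most $g(1)+2A\le D+4AD/b$.

In both cases (7) is at most $5AD/b$, which is the stated bound. ∎

For the DP profile $g(k)=\varepsilon k$, the series diverges. For a small enough power of $k$ it converges, uniformly over a neighborhood of the prior.

**Corollary 5.4.** *Let $\pi\in\mathcal G(A)$ satisfy $\kappa(\pi)\ge\kappa>0$. Put*
$$s=\frac{\kappa}{36A},\qquad C_*=\frac{480(A+1)q^2e^{2A+2}}{s}.$$
*Every $\varepsilon d_H^s$-private mechanism is $C_*\varepsilon$-BDP for every prior in $\mathcal N_{\kappa/2}(\pi)$.*

*Proof.* Since $\kappa\le1$, such a prior lies in $\mathcal G(A+1)$. By Proposition 4.3, its gap is at least $\kappa/2$. Theorem 5.3 therefore applies with
$$c=\frac{\kappa/2}{4A+4+\kappa}\ge2s.$$
Finally, $\sum_{k\ge0}2^{-sk}\le2/s$. ∎

In particular, the joint release of several $\varepsilon_ld_H^s$-private mechanisms is $(C_*\sum_l\varepsilon_l)$-BDP. The curator needs to know only $q$, $A$ and $\kappa$. If the prior has order at most $r$, Proposition 4.2 allows $\kappa=\theta^{\lambda(\pi)}$.

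### 5.2. Accuracy

In this subsection, $\pi$, $\kappa$, $s$ and $C_*$ are as in Corollary 5.4.

**Corollary 5.5.** *Let $f$ have sensitivity one, and let $Z$ have density proportional to $\exp(-\varepsilon|z|^s/C_*)$. Then $f(x)+Z$ is $\varepsilon$-BDP for every prior in $\mathcal N_{\kappa/2}(\pi)$. For every $\beta\in(0,1)$, it is $(\alpha,\beta)$-accurate with*
$$\alpha=\left(\frac{2C_*}{\varepsilon}\Big(\ln\frac1\beta+\frac1s\Big)\right)^{1/s}.$$

*Proof.* For every output $y$,
$$\big||y-f(x)|^s-|y-f(x')|^s\big|\le|f(x)-f(x')|^s\le d_H(x,x')^s.$$
So the mechanism is $(\varepsilon/C_*)d_H^s$-private, and Corollary 5.4 applies.

The variable $W=\varepsilon|Z|^s/C_*$ has the Gamma distribution with shape $1/s$ and rate one. Thus $\mathbb Ee^{W/2}=2^{1/s}$, and Markov's inequality gives the accuracy bound. ∎

General DP algorithms can be reused by the standard device of mixing with a uniformly random output. The next result also covers $(\varepsilon_0,\delta_0)$-DP, in which the DP inequality for neighboring databases may fail by an additive $\delta_0$.

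**Corollary 5.6.** *Let $\mathcal M$ have a finite range $\mathcal Y$, let $\beta\in(0,1)$, and put $\ell=\ln(|\mathcal Y|/\beta)$. Suppose that $\mathcal M$ is $(\varepsilon_0,\delta_0)$-DP with*
$$\varepsilon_0\le(\varepsilon/C_*)^{1/s}\,\ell^{\,1-1/s},\qquad\delta_0\le\varepsilon_0\beta/|\mathcal Y|.$$
*Let $\mathcal M'$ output a uniform element of $\mathcal Y$ with probability $\beta$, and run $\mathcal M$ otherwise. Then $\mathcal M'$ is $\varepsilon$-BDP for every prior in $\mathcal N_{\kappa/2}(\pi)$.*

*Proof.* Since $\delta_0+\beta/|\mathcal Y|\le e^{\varepsilon_0}\beta/|\mathcal Y|$, the mechanism $\mathcal M'$ is $\varepsilon_0$-DP. Each of its outputs has probability between $e^{-\ell}$ and one. It therefore has profile
$$\min(\varepsilon_0k,\ell)\le(\varepsilon_0k)^s\ell^{1-s}\le(\varepsilon/C_*)k^s,$$
and Corollary 5.4 applies. ∎

### 5.3. Comparison with the State of the Art

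Consider Ising priors $\pi(x)\propto\exp(\frac12x^\top Jx+h^\top x)$ on $\{\pm1\}^n$. Eldan, Koehler and Zeitouni [10] prove that $(1-\|J\|_{\mathrm{op}})\operatorname{Var}_\pi f\le\mathcal E_\pi(f)$ for every $h$ and $f$, provided that $0\preceq J\prec\mathrm{Id}$.

Adding a multiple of the identity to $J$ leaves $\pi$ unchanged. A pinning replaces $J$ by a principal submatrix and changes $h$. Consequently,
$$\kappa(\pi)\ge1-\big(\lambda_{\max}(J)-\lambda_{\min}(J)\big). \tag{8}$$
Corollary 5.5 thus covers Ising priors of bounded strength on any network, as long as the right side of (8) is bounded away from zero. This includes priors beyond the transition observed in [12].

**Proposition 5.7.** *Fix $d\ge64$. Consider the Ising priors on complete $d$-ary trees with $h=0$ and edge weight $J_0=1/(6\sqrt d)$. Their strength is bounded in terms of $d$, and their gap is at least $1/3$. Nevertheless, there is $\varepsilon_*>0$, depending only on $d$, with the following property. If $\varepsilon<\varepsilon_*$ and the $\varepsilon_0$-DP Laplace mechanism for the number of $+1$ records is $\varepsilon$-BDP, then*
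$$\frac1{\varepsilon_0}\ge\frac1\varepsilon\Big(\frac n2\Big)^{\frac12-\frac{\ln7}{\ln d}}.$$

*Proof.* The strength is at most $4(d+1)J_0$. The adjacency matrix of the tree has norm at most $2\sqrt d$, so (8) gives $\kappa\ge1/3$.

The event that the Laplace output is at least $n$ has likelihood proportional to $\exp(\frac{\varepsilon_0}2\sum_jx_j)$. The root is uniform under the prior. If the tree has depth $R$, the posterior log-odds of the root given this event equal $2u_R$, where
$$u_0=\varepsilon_0/2,\qquad u_{l+1}=\varepsilon_0/2+\varphi(u_l),\qquad\varphi(u)=d\operatorname{artanh}(\tanh J_0\tanh u).$$
So the leakage is at least $2u_R$.

The function $\varphi$ is increasing, and $\varphi'(0)>\rho:=\sqrt d/7>1$. Hence there is $u_*>0$ such that $\varphi(u)\ge\rho\min(u,u_*)$ for all $u\ge0$. By induction, $2u_R\ge\min(2u_*,\rho^R\varepsilon_0)$. Take $\varepsilon_*=2u_*$ and use $n\le2d^R$. ∎

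Any theorem that certifies BDP from the prior and the DP parameter alone, as in [3, 12, 17], must cover the Laplace mechanism. It is therefore subject to this bound, as are the two Laplace-based mechanisms of [20]. On the same priors, the error in Corollary 5.5 is independent of $n$.

## 6. Unbounded Correlation Eigenvalue

We now consider $k$ independent communities, each with law $\pi$. This is the limited-correlation model of [17]. If $\lambda(\pi)$ is large, a weak coupling between the communities makes them fluctuate together. An accurate count then reveals information about individuals, however large $k$ is.

### 6.1. Accuracy

**Theorem 6.1 (The Instability Bound).** *Let $\pi\in\mathcal G(A)$ be a prior on $m$ records. Put*
$$\eta=\frac{32}{b\lambda(\pi)},\qquad v=\frac{b^2\lambda(\pi)^2}{4qm^2}.$$
*For every $k\ge1$, there are a prior $\pi'\in\mathcal N_\eta(\pi^{\otimes k})$ on $n=km$ records and a counting query $Q$ with the following property. If a mechanism is $\varepsilon$-BDP for $\pi'$ and $(\alpha,\beta)$-accurate for $Q$, then*
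$$\alpha\ge\frac nm\Big(v-\frac\varepsilon4-\beta\Big).$$
*The perturbation has order at most two, and the mechanism may depend on $\pi'$.*

*Proof.* **Step 1: a direction of large variance.** Choose a pinning $\tau$ and centered functions $f_j$ that attain $\lambda(\pi)$. Let $U$ be the set of free indices. Encode a community by the vector $z\in\{0,1\}^{U\times\mathcal X}$ with $z_{j,a}=1\{x_j=a\}$.

Let $z_0$ be the mean of $z$ under $\pi^\tau$. Let $\Lambda$ be the largest eigenvalue of its covariance matrix, with unit eigenvector $u$. By (1),
$$\operatorname{Var}\sum_{j\in U}f_j=\lambda(\pi)\sum_{j\in U}\operatorname{Var}f_j\ge b\lambda(\pi)\sum_{j\in U}\sum_af_j(a)^2.$$
Hence $\Lambda\ge b\lambda(\pi)$. Put $J=4/\Lambda$.

**Step 2: the perturbation.** Let $z^1,\dots,z^k$ encode the communities, and let $\bar z$ be their average. Let $p=(p_j)_{j\in U}$ be a family of probability vectors on $\mathcal X$. Define
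$$H_p=\frac{Jk}2|\bar z-p|^2=\frac J{2k}\sum_{j\in U}\sum_{l,l'=1}^k\langle z^l_j-p_j,\ z^{l'}_j-p_j\rangle.$$
We have $|z^l_j-p_j|^2\le2$. So each one-record term has oscillation at most $J/k$, and each unordered pair contributes a term of oscillation at most $4J/k$. Therefore
$$\|H_p\|\le\frac Jk+2(k-1)\frac{4J}k\le8J\le\eta.$$

Let $\mu=(\pi^\tau)^{\otimes k}$ and $\mu_p\propto\mu e^{H_p}$. The map $p\mapsto\mathbb E_{\mu_p}\bar z$ is a continuous map from a product of simplices to itself. By Brouwer's theorem it has a fixed point $p$, which we use from now on. Set $\pi'\propto\pi^{\otimes k}e^{H_p}$. Then $\mu_p$ is the law obtained from $\pi'$ by pinning $\tau$ in every community.

**Step 3: the average does not concentrate.** The Gibbs variational principle says that $\mu_p$ maximizes $\mathbb E_\rho H_p-\mathrm{KL}(\rho\|\mu)$ over all distributions $\rho$. Since divergences are nonnegative, every $\rho$ satisfies
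$$\mathbb E_{\mu_p}H_p\ge\mathbb E_\rho H_p-\mathrm{KL}(\rho\|\mu). \tag{9}$$

Put $t=(2m)^{-1/2}$. Since $|z-z_0|^2\le2m$, the measures
$$\rho_\pm=\big(1\pm t\langle u,z-z_0\rangle\big)\pi^\tau$$
are probability distributions. They satisfy
$$\mathbb E_{\rho_\pm}z=z_0\pm t\Lambda u,\qquad\mathrm{KL}(\rho_\pm\|\pi^\tau)\le\chi^2(\rho_\pm\|\pi^\tau)=t^2\Lambda.$$
For at least one sign, this mean is at distance at least $t\Lambda$ from $p$. Insert the corresponding $\rho_\pm^{\otimes k}$ into (9). Jensen's inequality gives
$$\frac{Jk}2\,\mathbb E_{\mu_p}|\bar z-p|^2\ge\frac{Jk}2t^2\Lambda^2-kt^2\Lambda=kt^2\Lambda.$$
Thus $\mathbb E_{\mu_p}|\bar z-p|^2\ge\Lambda^2/(4m)$.

Because $p$ is the mean of $\bar z$, the left side is a sum of at most $qm$ variances. Some coordinate $(j,a)$ therefore has $\operatorname{Var}_{\mu_p}\bar z_{j,a}\ge v$. Let $Q=\sum_lz^l_{j,a}$, which is a counting query.

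**Step 4: privacy against accuracy.** Work under $\mu_p$, and let $Y$ be $\mathcal M(X)/k$ clipped to $[0,1]$. Consider the adversary who knows $\tau$ in every community and targets record $j$ of community $l$. By BDP, the conditional means of $Y$ given $z^l_{j,a}=1$ and given $z^l_{j,a}=0$ differ by at most $1-e^{-\varepsilon}\le\varepsilon$. Hence $\operatorname{Cov}(Y,z^l_{j,a})\le\varepsilon/4$.

Averaging over $l$ gives $\operatorname{Cov}(Y,Q/k)\le\varepsilon/4$. Since $Q/k$ lies in $[0,1]$,
$$v\le\operatorname{Cov}\Big(Y,\frac Qk\Big)+\operatorname{Cov}\Big(\frac Qk-Y,\frac Qk\Big)\le\frac\varepsilon4+\mathbb E\Big|\frac Qk-Y\Big|\le\frac\varepsilon4+\frac\alpha k+\beta.$$
This is the stated bound. ∎

### 6.2. The Dichotomy

A class $\mathcal P$ of priors is *closed under independent copies* if $\pi\in\mathcal P$ implies $\pi^{\otimes k}\in\mathcal P$ for all $k$. Taking copies does not change the strength, the order or the correlation eigenvalue. Write $\mathcal P_\eta=\bigcup_{\pi\in\mathcal P}\mathcal N_\eta(\pi)$.

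**Theorem 6.2 (The Spectral Dichotomy).** *Fix the record domain, $r$ and $A$. Let $\mathcal P\subseteq\mathcal G_r(A)$ be nonempty and closed under independent copies. The following are equivalent.*

1. *The correlation eigenvalue is bounded on $\mathcal P$.*
2. *The spectral gap is bounded away from zero on $\mathcal P$.*
3. *There are $\eta,C>0$ and $s\in(0,1]$ such that, for all $\varepsilon>0$, every $\varepsilon d_H^s$-private mechanism is $C\varepsilon$-BDP for every prior in $\mathcal P_\eta$ on its records.*
4. *There are $\eta,C>0$ such that the following holds for all $n$ and all $\varepsilon,\beta\in(0,\frac12]$. Every sensitivity-one query has a single mechanism that is $\varepsilon$-BDP for all $n$-record priors in $\mathcal P_\eta$ and is $(\alpha,\beta)$-accurate with*
$$\alpha=C\big(\varepsilon^{-1}\ln(1/\beta)\big)^C.$$
5. *There is $\eta>0$ such that, for all $\varepsilon,\beta\in(0,\frac12]$, some function $\alpha(n)=o(n)$ has the following property. For every $n$-record prior in $\mathcal P_\eta$, every counting query has an $(\alpha(n),\beta)$-accurate mechanism that is $\varepsilon$-BDP for that prior.*

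*Proof.* Proposition 4.2 gives $1\Rightarrow2$, and Corollary 5.4 gives $2\Rightarrow3$. The mechanism and tail bound in the proof of Corollary 5.5 give $3\Rightarrow4$. The implication $4\Rightarrow5$ is immediate.

For $5\Rightarrow1$, suppose that the eigenvalue is unbounded, and let $\eta>0$ be arbitrary. Choose $\pi\in\mathcal P$ with $32/(b\lambda(\pi))\le\eta$, and let $m$ and $v$ be as in Theorem 6.1. Since $\lambda(\pi)\le m$, we have $v\le\frac12$. Take $\varepsilon=v$ and $\beta=v/4$. Theorem 6.1 then gives $\alpha(n)\ge vn/(2m)$ for every multiple $n$ of $m$. So statement 5 fails. ∎

Closure under copies is used only in the last implication.

## 7. Conclusion

For approximately known Gibbs priors of bounded order and strength, in classes closed under independent copies, one eigenvalue decides whether BDP is usable. When it is bounded, pure BDP is available with composition and with error independent of the database size. When it is unbounded, arbitrarily weak unmodeled interactions rule out consistent counting at small leakage. Reaching this boundary requires more than recalibrating Laplace noise, and slowly growing group privacy is enough.

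The results have limits. They assume a finite record domain and exclude hard constraints, so they do not cover Gaussian priors. Our constants and the exponent $1/s$ are not optimized and are too large for direct deployment. The lower bound adds interactions between communities, and its thresholds for $\varepsilon$ and $\beta$ depend on the class and on $\eta$. It does not show that a bounded eigenvalue is necessary when the prior is known exactly. Finding the best exponent, and extending the dichotomy to continuous records, remain open.
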